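# Instance-Optimal Confidence Bands for Binomial Mixtures With a Monotone or U-shape Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference on the mixing density $f$ of a binomial mixture with $n$ units and $m$ trials per unit, when $f$ is monotone, or U-shaped with a known turning point. We construct a confidence band that is valid for every $n$ and $m$, and prove that it is optimal density by density and point by point. Suppose $f$ is bounded away from zero, and consider points away from $0$, $1$ and the turning point. There the width of the band is at most $1+\eta$ times the length that any honest interval needs with $n/(C_\eta\log n)$ units, even an interval designed for that density and that point. No smoothness and no relation between $m$ and $n$ is assumed.

When $m\ge n^\gamma$ for some $\gamma>0$, no band can reduce the factor $\log n$ in this guarantee. For a positive density with a continuous negative derivative, and $m\to\infty$ with $m\le n^{2/3-\gamma}$, the factor costs nothing: the band attains the exact asymptotic length of the best pointwise interval, which we compute. The construction also gives an upper confidence bound for the right cutoff of a U shape, with no known turning point and no density gap. This bound is optimal in the same sense when $f$ has a positive flat bottom ending in the interior of $[0,1]$.

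## 1 Introduction

Binomial mixtures have long been used to describe populations of success probabilities. Lord (1969) applied them to test scores, and the capture frequencies of the GeneFishing method (Liu et al., 2019) are a recent example. The observations are independent counts $X_1,\dots,X_n$ with

$$
s_i\sim F,\qquad X_i\mid s_i\sim \mathrm{Binomial}(m,s_i). \tag{1.1}
$$

Only the first $m$ moments of $F$ are identifiable (Teicher, 1963).

Ye and Bickel (2021) asked how large $m$ must be before the binomial noise can be ignored. For a bounded monotone density, they showed that the Grenander estimator computed from the $X_i/m$ has $L_1$ error $O(n^{-1/3}+m^{-1/2})$, and they gave its pointwise limit law when $m/n\to\infty$. For a U-shaped density, they sought an upper confidence bound on the right end of the flat bottom. Their bound assumes a jump at that point and again needs $m/n\to\infty$.

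Worst-case estimation in (1.1) is now well understood in several settings. Vinayak et al. (2019) treat Wasserstein loss. Lee, Baćak and Kennedy (2025) and Lee and Kennedy (2026) treat Hölder densities. Valid confidence statements can be obtained by inverting tests of fit (Lord and Cressie, 1975; Ignatiadis and Wager, 2022; Basu, Brill and Yekutieli, 2023).

With direct observations, shape constraints allow much more than worst-case optimality. Hengartner and Stark (1995) and Dümbgen (2003) built bands that adapt to the unknown function. In regression, Cai, Low and Xia (2013) obtained intervals that are nearly the shortest possible at each individual function. We know of no such theory for (1.1) with growing $m$. The difficulty is that the best resolution depends on $f$ at scales finer than the noise level $m^{-1/2}$. Local averaging cannot reach those scales, while a Hellinger ball around the observed count frequencies loses a factor of $m$ in sample size. We therefore ask two questions.

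- **Q1** Given $f$, $t$, $n$ and $m$, how short can a confidence interval for $f(t)$ be if it is valid over the whole shape class? Can one band achieve this length for all $f$ and $t$ at once?
- **Q2** Is there an upper confidence bound for the cutoff of a U shape that needs no gap, is valid for every $m$, and is optimal at each $f$?

### 1.1 Main contributions

#### 1.1.1 The optimal band

The benchmark for Q1 is the *hidden jump* $J_{\nu,m}(F,t)$. It is the largest jump at $t$ of a density in the class that $\nu$ units cannot distinguish from $f$.

- **[Proposition 1 and Theorem 2]** The hidden jump is a lower bound for honest intervals. It also accounts for all the uncertainty about $f(t)$, by a Chebyshev–Markov–Stieltjes theorem for inexactly known moments.
- **[Theorems 4 and 5]** One band is valid for all $n$ and $m$. For every $f$ bounded away from zero, its width is at most $(1+\eta)J_{n/(C\log n),m}(F,t)$, simultaneously at all $t$ away from $0$, $1$ and the turning point. This is our main result.
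- **[Proposition 7]** If $m\ge n^\gamma$, no band has this property with $n/\log n$ replaced by a quantity of larger order.
- **[Theorem 3 and Corollary 6]** For a positive decreasing density, the benchmark has its noise-free order at a flat point once $m\ge C\log \nu$. If the derivative is continuous and negative, this happens exactly when $m\gtrsim \nu^{2/3}$. Below that threshold we find the exact constant as $m\to\infty$.

#### 1.1.2 The cutoff

Theorem 8 answers Q2. The bound is valid over all U-shaped densities. At every density with a positive flat bottom ending in the interior, its overshoot is at most $1+\eta$ times the overshoot that any valid bound must have with $n/(C\log n)$ units.

### 1.2 Outline

Section 2 fixes notation. Section 3 introduces the benchmark and evaluates it under two conditions on $f$. Section 4 presents the method and its analysis, and Section 5 discusses what remains open. The longer proofs are in the Appendix.

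## 2 Notation

For $\mu\in[0,1]$, let $\mathcal U_\mu^+$ be the cone of finite measures $G$ on $[0,1]$ whose restriction to $(0,1)$ has a density $g$ that is nonincreasing on $(0,\mu)$ and nondecreasing on $(\mu,1)$. To make the cone closed, we allow an atom at $0$ if $\mu>0$ and an atom at $1$ if $\mu<1$. Let $\mathcal U_\mu$ be the set of probability measures in this cone, and put $\mathcal U=\bigcup_\mu\mathcal U_\mu$. Thus $\mathcal U_1$ is the decreasing class. Every $G\in\mathcal U$ has $g(s)\le1/\min(s,1-s)$. Its right cutoff is

$$
\tau(G)=\sup\{x\in[0,1]: g\text{ is nonincreasing on }(0,x)\}.
$$

Write $b_{i,k}(s)=\binom ik s^k(1-s)^{i-k}$ and $\beta_{i,k}=(i+1)b_{i,k}$. We identify a function with the measure having that density, and define

$$
K_iG(k)=\int\beta_{i,k}\,dG,\qquad p_G(k)=\int b_{m,k}\,dG,\qquad H(G,F)^2=\sum_{k=0}^m\Big(\sqrt{p_G(k)}-\sqrt{p_F(k)}\Big)^2 .
$$

For $q\in\mathbb R^{m+1}$, put $\|q\|^2=(m+1)^{-1}\sum_k q_k^2$. Then $\|K_mv\|\le\|v\|_2$, and

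$$
H(G,F)^2\le \|K_m(G-F)\|^2/f_{\min}\qquad\text{if } f\ge f_{\min}>0. \tag{2.1}
$$

The law of the data is $P_F$. The symbols $\mathbb P$ and $\mathbb E$ refer to an auxiliary experiment in which $s$ is uniform and $S_i$ counts the successes in the first $i$ trials with success probability $s$. Hence $K_iv(k)=\mathbb E[v(s)\mid S_i=k]$.

We use the spectral decomposition of the beta-binomial pair (Diaconis, Khare and Saloff-Coste, 2008). If $v_p$ are the coefficients of $v$ in the orthonormal polynomials of the density $\beta_{r,j}$, then for $i\ge r$,

$$
\mathbb E\big[K_iv(S_i)^2\mid S_r=j\big]=\sum_{p\ge0}\rho_p(i)\,v_p^2,\qquad \rho_p(i)=\prod_{q=0}^{p-1}\frac{(i-r-q)_+}{i+2+q}. \tag{2.2}
$$

Indeed, given $S_r=j$, the operator $v\mapsto\mathbb E[K_iv(S_i)\mid s]$ is self-adjoint. It preserves polynomials of degree at most $p$ and multiplies the coefficient of $s^p$ by $\rho_p(i)$.

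Taking $r=0$ shows that $K_m$ has the Legendre polynomials as singular functions, with singular values given by

$$
\lambda_p^2=\prod_{q=0}^{p-1}\frac{(m-q)_+}{m+2+q}.
$$

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$ or $m$.

## 3 Limits of Inference on $f$ under Various Conditions

### 3.1 General monotone or U-shaped $f$

Fix $\mu$ and $t\in(0,1)\setminus\{\mu\}$. An interval is *honest* if it contains $g(t-)$ and $g(t+)$ with $P_G$-probability at least $1-\alpha$ for every $G\in\mathcal U_\mu$. An honest band does this for all $t$ simultaneously. An upper bound for the cutoff is honest if it is at least $\tau(G)$ with $P_G$-probability at least $1-\alpha$ for every $G\in\mathcal U$. Define

$$
\begin{aligned}
J_{\nu,m}(F,t)&=\sup\{|g(t-)-g(t+)|:\ G\in\mathcal U_\mu,\ H(G,F)^2\le1/\nu\},\\
\tau_{\nu,m}(F)&=\sup\{\tau(G):\ G\in\mathcal U,\ H(G,F)^2\le1/\nu\}.
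\end{aligned}
$$

These are local moduli in the spirit of Donoho and Liu (1991) and Cai, Low and Xia (2013). The following bound is the standard two-point argument.

**Proposition 1 (Lower bounds at a fixed $F$).** *Under $P_F$, with probability at least $1-\alpha-\sqrt{n/\nu}$, an honest interval based on $n$ units has length at least $J_{\nu,m}(F,t)$. With the same probability, an honest upper bound for the cutoff is at least $\tau_{\nu,m}(F)$.*

**Proof.** If $H(G,F)^2\le1/\nu$, the total variation distance between $P_G$ and $P_F$ is at most $\sqrt{n/\nu}$. Apply honesty at $G$, and let $G$ approach the supremum. ∎

A jump looks like a very special way for $f(t)$ to be uncertain. The next theorem shows that it is the extreme one.

**Theorem 2 (One jump spans all feasible values).** *Let $i\ge1$, and let $\mathcal B\subset\mathbb R^{i+1}$ be a product of compact intervals. Suppose $\mathcal G=\{G\in\mathcal U_\mu^+:K_iG\in\mathcal B\}$ is nonempty. For each $t\in(0,1)\setminus\{\mu\}$ there is $G^*\in\mathcal G$ such that, for every $G\in\mathcal G$, both $g(t-)$ and $g(t+)$ lie between $g^*(t-)$ and $g^*(t+)$.*

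When $\mu=1$ and $\mathcal B$ is a point, this is a form of the Chebyshev–Markov–Stieltjes inequalities (Karlin and Studden, 1966). Extremal problems with moments in a box go back to Markov; see Krein and Nudelman (1977). Our proof, in Appendix A, uses their technique of counting sign changes.

### 3.2 $f$ with a flat part or a negative derivative

For $\nu\ge3$, define the effective number of moments

$$
D(\nu,m)=\max\{1\le p\le m:\ \nu\lambda_p^2\ge p^3\}.
$$

Since $-\log\lambda_p^2\asymp p^2/m$ for $1\le p\le m$,

$$
\frac1{D(\nu,m)}\asymp \nu^{-1/3}+\frac1m+\frac1{\sqrt{m\log(e+\nu m^{-3/2})}}. \tag{3.1}
$$

**Theorem 3 (Size of the hidden jump).** *Let $\mu=1$, $t\in(0,1)$ and $\nu\ge3$. Let $F$ be absolutely continuous, with a nonincreasing density $f$ bounded away from zero. Constants may depend on $f$ and $t$.*

*(A) If $f$ is constant near $t$, then*

$$
c\,\nu^{-1/2}\le J_{\nu,m}(F,t)\le C(\nu^{-1/2}+e^{-cm}).
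$$

*If $f$ also has a continuous negative derivative on some interval, then $J_{\nu,m}(F,t)\ge e^{-Cm}$.*

*(B) If $f$ has a continuous negative derivative on $[0,1]$, then $J_{\nu,m}(F,t)\asymp1/D(\nu,m)$. If moreover $m\to\infty$ and $m=o(\nu^{2/3})$, then*

$$
J_{\nu,m}(F,t)\sim\frac{2\pi|f'(t)|\sqrt{t(1-t)}}{D(\nu,m)}.
$$

So the number of trials needed for the noise-free order depends strongly on the instance. It is of order $\log\nu$ in the second situation of (A), and of order $\nu^{2/3}$ in (B). Three regimes analogous to (3.1) appear in the Hölder minimax rates of Lee and Kennedy (2026). The proof is in Appendix B.

## 4 Inference of $F$ with a Shape Constraint

### 4.1 Method

Choose the level $\alpha\in(0,1)$ and a region of interest $[a,1-a]$, with $0<a<1/2$. Put

$$
L=\log\frac{10n}\alpha,\qquad N=\frac nL,\qquad d=\log\Big(e+\frac N{\sqrt m}\Big),\qquad r=\Big\lfloor\frac m{16d}\Big\rfloor,\qquad \ell=m-r .
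$$

When $r\ge1$, put $h=r^{-1/2}$, so that $16d\le mh^2\le32d$. Let $\hat p$ be the empirical distribution of the counts.

We discard $r$ trials of each unit and average over the ways of doing so. This gives an unbiased estimator of $K_\ell F$:

$$
\hat q(k)=\frac{\ell+1}n\sum_{i=1}^n\mathbb P(S_\ell=k\mid S_m=X_i).
$$

Let $\mathcal J$ be the set of integers in $[ar/2,(1-a/2)r]$. For $j\in\mathcal J$, the weights $\omega_j(k)=\mathbb P(S_\ell=k\mid S_r=j)$ concentrate on values of $k/\ell$ within a distance of order $h$ from $j/r$.

The confidence set $\mathcal C$ consists of all $G\in\mathcal U$ that pass three tests.

- **(T1)** $\sum_k\big(\sqrt{\hat p(k)}-\sqrt{p_G(k)}\big)^2\le2(m+L)/n$.
- **(T2)** $\big|\sqrt{\hat p(I)}-\sqrt{p_G(I)}\big|\le3/\sqrt N$ for every interval $I$ of counts.
- **(T3)** If $r\ge8/a$ and $m\le N^2$, then for every $j\in\mathcal J$,
$$\sum_k\omega_j(k)\big(\hat q(k)-K_\ell G(k)\big)^2\le \frac{A}{Nh}.$$

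The constant $A$ is given by Theorem 4. Let $\underline f(t)$ and $\overline f(t)$ be the infimum and supremum of $g(t\pm)$ over $G\in\mathcal C\cap\mathcal U_\mu$, and let $\hat\tau=\sup\{\tau(G):G\in\mathcal C\}$. Any value may be reported if the relevant set is empty. The tests are convex constraints on $G$, so each endpoint of the band is the value of a convex program.

### 4.2 Analysis

**Theorem 4 (Finite-sample coverage).** *There is a constant $A$, depending only on $a$, such that $P_F(F\in\mathcal C)\ge1-\alpha$ for all $n$, $m$, $\alpha$ and $F\in\mathcal U$. In particular, the band and $\hat\tau$ are honest.*

The proof is in Appendix C. The optimality statements below are deterministic on the event $\{F\in\mathcal C\}$.

**Theorem 5 (Instance optimality of the band).** *Fix $a$, $f_{\min}>0$ and $\eta>0$. There is $C=C(a,f_{\min},\eta)$ with the following property. For all $n,m\ge1$, all $\alpha$ and $\mu$, and every $F\in\mathcal U_\mu$ with $f\ge f_{\min}$, the event $\{F\in\mathcal C\}$ implies*

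$$
\overline f(t)-\underline f(t)\le(1+\eta)\,J_{N/C,\,m}(F,t)\qquad\text{for all } t\in[a,1-a]\text{ with }|t-\mu|\ge a .
$$

By Proposition 1, any honest interval that uses at most $\varepsilon^2N/C$ units has length at least $J_{N/C,m}(F,t)$ with probability at least $1-\alpha-\varepsilon$. That competitor may be tailored to $F$ and $t$. The band does not use $f_{\min}$ or $\eta$.

The proof, in Appendix D, must turn two densities that pass local tests into one density that is globally indistinguishable from $f$. It has three steps.

1. Theorem 2 replaces the two densities by one with a large jump at $t$.
2. A stability estimate shows that local closeness with $m-r$ trials persists with $m+r+2$ trials.
3. The extra $r+2$ trials are spent on a multiplier that confines the perturbation to a window of width $h$, while preserving the shape and almost all of the jump.

The second step is a binomial version of logarithmic convexity for the backward heat equation; compare Poon (1996).

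**Corollary 6 (Exact asymptotic efficiency).** *Let $\mu=1$, let $f$ be as in Theorem 3(B), and fix $t\in[a,1-a]$, $\alpha$ and $\gamma>0$. Suppose $m\to\infty$ and $m\le n^{2/3-\gamma}$. Put*

$$
w_n=\frac{2\pi|f'(t)|\sqrt{t(1-t)}}{D(n,m)}.
$$

*With probability at least $1-\alpha$, the band has width at most $(1+o(1))w_n$ at $t$. Every honest interval based on all $n$ units has length at least $(1-o(1))w_n$ with probability at least $1-\alpha-o(1)$.*

**Proof.** Let $\nu,\nu'=n^{1+o(1)}$, $D=D(\nu,m)$ and $p=\lfloor(1-\eta)D\rfloor$. The sequence $-\log\lambda_p^2$ is convex and vanishes at $0$. Hence $\nu\lambda_p^2/p^3\ge(\nu/D^3)^\eta\ge n^{c\eta}$, by (3.1). So $D(\nu',m)\ge p$ for large $n$, and by symmetry $D(\nu',m)\sim D(\nu,m)$. Now combine Theorem 3(B) with Theorem 5, and with Proposition 1 for $\nu=n\log n$. ∎

For other densities the logarithm is unavoidable.

**Proposition 7 (Necessity of the factor $\log n$).** *Fix $\gamma>0$ and $\alpha<1/2$. Let $\mu=1$ and $m\ge n^\gamma$. There are $c>0$ and $F_n\in\mathcal U_1$, with $f_n\ge1/2$, such that the following holds for every honest band. With $P_{F_n}$-probability at least $1-2\alpha-o(1)$, there is $t\in[1/4,3/4]$ at which its width is at least*

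$$
c\sqrt{\frac{\nu\log n}{n}}\;J_{\nu,m}(F_n,t)\qquad\text{for all }1\le\nu\le n .
$$

The proof is in Appendix E. Finally we answer Q2.

**Theorem 8 (Instance optimality of the cutoff bound).** *Fix $a$, $f_{\min}>0$ and $\eta>0$. There is $C=C(a,f_{\min},\eta)$ with the following property. Let $F\in\mathcal U$ have cutoff $\tau_0\in[a,1-a]$. Suppose that $f\ge f_{\min}$ and that $f$ equals its infimum on $(\tau_0-a,\tau_0)$. Then, for all $n$, $m$ and $\alpha$, the event $\{F\in\mathcal C\}$ implies*

$$
0\le\hat\tau-\tau_0\le(1+\eta)\big(\tau_{N/C,\,m}(F)-\tau_0\big).
$$

Nothing is assumed about how $f$ leaves its flat bottom. It may jump, have a kink, or rise more slowly than any power. The proof is in Appendix F.

## 5 Discussion

For positive monotone and U-shaped densities, adaptive inference survives binomial noise for every number of trials. The noise changes the best achievable length, and the hidden jump measures this change at each density and each interior point. Adapting to the hidden jump costs a factor $\log n$ in sample size, which simultaneous coverage already costs without noise.

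Three matters are left open.

- We have not proved that a single *pointwise* interval can match $J_{n,m}$ at every density with no logarithmic loss. Proposition 7 concerns only bands.
- Optimality is proved for densities bounded away from zero and at interior points. Coverage needs neither restriction.
- The constant $A$ has not been optimized, and we report no numerical experiments.

# Appendix

## A Proof of Theorem 2

Write $K=K_i$ and $b_k=b_{i,k}$, and assume $\mu>0$. Say that a function *follows* a word in the letters $+$ and $-$ if $(0,1)$ can be cut into consecutive, possibly empty intervals, one for each letter, on which the function is almost everywhere $\ge0$ or $\le0$ as the letter prescribes.

**Lemma 9.** *Let $\phi=1_{(0,t)}$ with $0<t\le1$. Suppose $K(G+\xi\phi)\in\mathcal B$ for some $G\in\mathcal U_\mu^+$ and $\xi\in\mathbb R$. Then some such pair has the largest $\xi$, and it has the following properties.*

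*(i) The density of $G$ is*

$$
g=\sum_{p=1}^Pa_p1_{(0,x_p)}+\sum_{q=1}^Qa_q'1_{(y_q,1)},
$$

*with positive coefficients and $0=x_0<\dots<x_P\le\mu\le y_1<\dots<y_{Q+1}=1$.*

*(ii) Let $G_0$ be a nonnegative measure with $KG_0\in\mathcal B$, with a density $g_0$ on $(0,1)$, and with no atom at $1$ if $\mu=1$. Suppose $w=g+\xi\phi-g_0$ follows the word*

$$
(-+)^P\,[-]\,(+-)^Q,
$$

*where the bracketed letter is present exactly when $x_P<y_1$. Then $w=0$ almost everywhere.*

**Proof.** The members of $\mathcal U_\mu^+$ are the nonnegative mixtures of the uniform laws on $[0,x]$ for $0\le x\le\mu$ and, if $\mu<1$, on $[y,1]$ for $\mu\le y\le1$. So the cone $\mathcal K=K\mathcal U_\mu^+$ has a compact base and is closed. It has interior points, because a nonzero polynomial cannot vanish on an interval. The set of feasible $\xi$ is therefore closed. It is bounded above because $\mathcal B$ bounds the total mass, so it has a maximum.

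At the maximum, $\mathcal B-\xi K\phi$ misses the interior of $\mathcal K$. Hence there is $u\ne0$ such that $\langle u,\cdot\rangle$ is nonnegative on $\mathcal K$ and nonpositive on $\mathcal B-\xi K\phi$. It follows that $\langle u,KG\rangle=0$, and that $K(G+\xi\phi)$ maximizes $\langle u,\cdot\rangle$ over $\mathcal B$. Since $\mathcal B$ is a box,

$$
u_k\,K(G+\xi\phi-G_0)(k)\ge0\qquad\text{for every }k. \tag{A.1}
$$

Put $\Psi(x)=\int_0^x\sum_ku_kb_k$. This nonconstant polynomial satisfies $\Psi\ge0$ on $[0,\mu]$ and $\Psi\le\Psi(1)$ on $[\mu,1]$. The mixture defining $G$ uses only points where equality holds. This proves (i), with $\Psi(x_p)=0$ and $\Psi(y_q)=\Psi(1)$.

We next remove the endpoint atoms from (A.1). We have $u_0\ge0$. If $u_0>0$, then $G$ has no atom at $0$, and removing the atom of $G_0$ only increases the left side of (A.1). The same holds at the other endpoint when $\mu<1$. Thus

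$$
u_k\,Kw(k)\ge0\qquad\text{for every }k. \tag{A.2}
$$

On each $(x_{p-1},x_p)$, the derivative $\Psi'$ takes a positive and then a negative value. On each $(y_q,y_{q+1})$, it takes a negative and then a positive value. If $x_P<y_1$, it is positive somewhere between these points, because $\Psi(y_1)=\Psi(1)\ge0=\Psi(x_P)$.

Let $\mathsf W$ be the word $(+-)^P[+](-+)^Q$, with equal adjacent letters merged. Apply Descartes' rule in the variable $s/(1-s)$, noting that the sign of $\Psi'$ near $0$ is that of the first nonzero $u_k$. It shows that the strict signs of some subsequence of $(u_k)$ spell $\mathsf W$.

Suppose $w\ne0$. Delete the empty intervals from its partition and merge equal neighbors. We obtain $R$ intervals whose letters are the opposite of an alternating subword $\mathsf W'$ of $\mathsf W$. Choose $k_1<\dots<k_R$ at which $u$ spells $\mathsf W'$. Choose also a nonzero polynomial $\Theta=\sum_l\theta_lb_{k_l}$ that vanishes at the $R-1$ dividing points.

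By Descartes' rule, these zeros are simple, there are no others in $(0,1)$, and the $\theta_l$ strictly alternate. Normalize so that each $\theta_l$ has the sign of $u_{k_l}$. Then $\Theta$ has the signs $\mathsf W'$ on the $R$ intervals, so $\int\Theta w<0$. But (A.2) gives $\int\Theta w\ge0$. This contradiction proves (ii). ∎

**Proof of Theorem 2.** By reflection assume $t<\mu$. Apply Lemma 9 and put $G^*=G+\xi\phi$. The value $\xi=0$ is feasible, so $G^*\in\mathcal G$. By maximality, $t$ is none of the $x_p$.

Let $G_0\in\mathcal G$ and $w=g^*-g_0$. Suppose that $w(t-)<0$ or $w(t+)>0$. On a piece $(x_{p-1},x_p)$ not containing $t$, the function $w$ is nondecreasing and follows $-+$. On a piece $(y_q,y_{q+1})$ it follows $+-$.

If $t\in(x_{p-1},x_p)$, then $w$ is nondecreasing on each side of $t$, and by our supposition it still follows $-+$ on that piece. In this case $g^*=0$ on $(x_P,y_1)$, so $w\le0$ there.

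If instead $t\in(x_P,y_1)$, then $w\le0$ on $(t,y_1)$. So we must have $w(t-)<0$, and $w\le0$ on all of $(x_P,y_1)$.

In both cases Lemma 9(ii) gives $w=0$, a contradiction. ∎

The same lemma gives a repair of positivity, which we need for Theorem 8.

**Lemma 10.** *Let $F\in\mathcal U$ and $0<z<1$. Let $G'$ be a signed measure that belongs to $\mathcal U_z^+$ after a constant density is added. Then there is $G^*\in\mathcal U_z^+$ such that $KG^*$ lies coordinatewise between $KF$ and $KG'$.*

**Proof.** Apply Lemma 9 with $\mu=z$, $\phi=1$, and the box spanned by $KF$ and $KG'$. Maximality gives $x_P<y_1$, since otherwise $g$ would exceed a positive constant.

Suppose $\xi<0$. Then $w=g+\xi-f$ is negative on $(x_P,y_1)$. On each of the other $P+Q$ pieces, $\{w>0\}$ is an interval, because $f$ is U-shaped. So $w$ follows $(-+)^P-(+-)^Q$ and is nonzero, contradicting Lemma 9(ii). Hence $\xi\ge0$, and $G^*=G+\xi\phi$ works. ∎

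## B Proof of Theorem 3

**Lemma 11.** *Let $F,G\in\mathcal U$ satisfy $|\sqrt{p_F(I)}-\sqrt{p_G(I)}|\le\varepsilon$ for every interval $I$ of counts. Suppose $g-f\ge\delta>0$ on an interval $T\subset[a',1-a']$ of length $x$. Then*

$$
\delta\le C\big(\varepsilon/\sqrt x+e^{-cmx^2}\big),
$$

*with constants depending only on $a'>0$.*

**Proof.** Both densities are at most $2/a'$ on $[a'/2,1-a'/2]$, so we may assume $mx^2\ge36$. Let $I$ contain the $k$ for which $k/m$ lies in the middle third of $T$. There are $\asymp mx$ of them.

For such $k$, Hoeffding's inequality gives $\int_{T^c}\beta_{m,k}\le Ce^{-cmx^2}$, and $\beta_{m,k}\le Ce^{-cm}$ outside $[a'/2,1-a'/2]$. Therefore $K_m(G-F)(k)\ge\delta-Ce^{-cmx^2}$ and $K_m(G+F)(k)\le C$. The second bound gives $|p_G(I)-p_F(I)|\le C\varepsilon\sqrt x$. Summing the first over $I$ finishes the proof. ∎

The first hypothesis of Lemma 11 always holds with $\varepsilon=H(G,F)$.

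**Part (A).** Since $g$ is nonincreasing, $g-f\ge g(t-)-f(t)$ on a fixed interval to the left of $t$, and $f-g\ge f(t)-g(t+)$ on one to the right. Lemma 11 gives the upper bound. Mixing $F$ with the uniform law on $(0,t)$, with weight $c\nu^{-1/2}$, gives the first lower bound.

For the second, let $f'\le-c$ on a compact interval $T$. Let $R$ be the polynomial of degree at most $m+1$ with $\int_TR\psi=\psi(t)$ for all polynomials $\psi$ of degree at most $m+1$. Expansion in Legendre polynomials gives $|R|\le e^{Cm}$ on $T$.

Put $\sigma=\delta_t-R1_T\,ds$ and $v(s)=e^{-C'm}\sigma((s,1])$. Then $K_mv=0$. For large $C'$, the function $f+v$ is a nonincreasing density, and its jump at $t$ is $e^{-C'm}$.

**Part (B), upper bound.** Write $s=\sin^2(\theta/2)$, and let $\theta_0\in(0,\pi)$ correspond to $t$. Put $\kappa=|f'(t)|\sqrt{t(1-t)}$. We use the Fejér kernel and a damped version of it:

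$$
\Phi_p(\theta)=\Big(\frac{\sin(p\theta/2)}{p\sin(\theta/2)}\Big)^2,\qquad \varphi_p(\theta)=\Phi_p(\theta-\theta_0)\,\frac{\sin^2\theta}{\sin^2\theta_0}.
$$

The trigonometric polynomial $\varphi_p$ has degree $p+1$, and $\Phi_p$ has integral $2\pi/p$. With distances taken on the circle,

$$
\varphi_p(\theta)+p^{-1}|\varphi_p'(\theta)|\le C|\sin\theta|\,(1+p|\theta-\theta_0|)^{-2}. \tag{B.1}
$$

The function $\psi(s)=\varphi_p(\theta)+\varphi_p(-\theta)$ is a polynomial in $s$ of degree at most $p+1$. It is nonnegative on $[0,1]$, with $\psi(0)=\psi(1)=0$ and $\psi(t)\ge1$. Since $ds=\sqrt{s(1-s)}\,d\theta$, we get $\|\psi'\|_2^2\le Cp$ and $\int\psi|f'|\le C/p$. Also $\int\psi|f'|\sim2\pi\kappa/p$ as $p\to\infty$.

By data processing, $J_{\nu,m}$ is nonincreasing in $m$. In view of (3.1), we may therefore assume $m\le\nu$. For $p\le m$, the singular value decomposition gives $\psi'=\sum_ku_kb_{m,k}$ with $\|u\|\le\|\psi'\|_2/\lambda_p$. If $G\in\mathcal U_1$ and $H(G,F)^2\le1/\nu$, integration by parts gives

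$$
\begin{aligned}
g(t-)-g(t+)&\le\int\psi'\,dG=\int\psi|f'|+\sum_ku_k\big(p_G(k)-p_F(k)\big)\\
&\le\int\psi|f'|+\frac2{\sqrt\nu}\Big(\sum_ku_k^2p_F(k)\Big)^{1/2}+\frac{\max_k|u_k|}{\nu}\\
&\le\int\psi|f'|+\frac{C\sqrt p}{\lambda_p\sqrt\nu}.
\end{aligned}
$$

The choice $p=D=D(\nu,m)$ gives the bound $C/D$.

Now suppose $m\to\infty$ and $m=o(\nu^{2/3})$, so that $D^2/m\to\infty$ by (3.1). The product formula for $\lambda_p$ gives

$$
\lambda_{p+q}^2\le\lambda_p^2\,e^{-pq/m}. \tag{B.2}
$$

Hence $p=\lfloor(1-\eta)D\rfloor$ makes the last term above $o(1/D)$. Letting $\eta\to0$ gives the sharp upper bound.

**Part (B), lower bound.** For $p\ge q+3$, define a signed measure on the circle by

$$
\sigma=\varphi_q(\theta)\Big(\frac{2\pi}p\sum_{i=0}^{p-1}\delta_{\theta_0+2\pi i/p}-d\theta\Big).
$$

It annihilates trigonometric polynomials of degree at most $p-q-2$. Let $\bar\sigma$ be its image under $\theta\mapsto s$, and put $v(s)=(1-\eta)\kappa\,\bar\sigma((s,1])$. Then $v$ is orthogonal to all polynomials of degree at most $p-q-3$.

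For $q\ge q_0(\eta)$, the continuity of $f'$, the bound $\Phi_q\le1$ and (B.1) give

$$
(1-\eta)\kappa\big(\varphi_q(\theta)+\varphi_q(-\theta)\big)\le|f'(s)|\sqrt{s(1-s)} .
$$

So $f+v$ is a nonincreasing density. Its jump at $t$ is at least $2\pi(1-\eta)\kappa/p$.

The bracket in the definition of $\sigma$ has a periodic primitive bounded by $\pi/p$. Integration by parts and (B.1) show that $\sigma$ has a periodic primitive bounded by $Cp^{-1}(1+q|\theta-\theta_0|)^{-1}$. Thus $\|v\|_2^2\le C/(p^2q)$, and by (2.1),

$$
H(F+v,F)^2\le \frac{C\lambda_{p-q-2}^2}{p^2q}.
$$

By the definition of $D$, we have $\lambda_{D+1}^2\le(D+1)^3/\nu$. Take $\eta=1/2$, $q=BD$ and $p=2q+2$, with $B$ a large integer. Then $H^2\le1/\nu$, which gives the bound $c/D$.

For the sharp bound, take $q=\lceil\eta D\rceil$ and $p=D+2q+3$. Then (B.2) gives $H^2=o(1/\nu)$. Let $\eta\to0$. ∎

## C Proof of Theorem 4

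**Test (T1).** Agrawal (2020) shows that $E_F\exp\{\tfrac n2\mathrm{KL}(\hat p\,\|\,p_F)\}\le2^m$. The squared Hellinger distance is at most the Kullback–Leibler divergence. So (T1) fails with probability at most $e^{-L}\le\alpha/10$.

**Test (T2).** Intervals pick out at most $4n^2$ subsets of $2n$ points. The two relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) therefore give, with probability at least $1-\alpha/3$,

$$
\sup_I\frac{|\hat p(I)-p_F(I)|}{\sqrt{\max(\hat p(I),p_F(I))}}\le2\sqrt{\frac{\log(96n^2/\alpha)}n}\le\frac3{\sqrt N}.
$$

This implies (T2).

**Test (T3).** Fix $j\in\mathcal J$. The weight $\omega_j$ vanishes unless $1\le k\le\ell-1$, so we consider only these $k$. Put $\zeta_k=\min(k+1,\ell-k+1)/(\ell+1)$. The sequence $K_\ell F$ has mean one, and is the sum of a nonincreasing and a nondecreasing nonnegative sequence. Hence $K_\ell F(k)\le1/\zeta_k$.

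A hypergeometric law is log-concave, so its point masses are at most a universal constant divided by its standard deviation. If $\mathbb P(S_\ell=k\mid S_m=x)>0$, then $x\ge k$ and $m-x\ge\ell-k$, so the conditional variance is at least $cr\zeta_k$. Therefore

$$
\mathbb P(S_\ell=k\mid S_m=x)\le Ch\,\zeta_k^{-1/2}. \tag{C.1}
$$

Bayes' rule gives $(\ell+1)\omega_j(k)=(r+1)\mathbb P(S_r=j\mid S_\ell=k)$. If $\zeta_k>a/4$, the bound on point masses shows that this is at most $C/h$. If $\zeta_k\le a/4$, Chebyshev's inequality shows that it is at most $C\zeta_k$. Consequently,

$$
(\ell+1)\,\omega_j(k)\le C\zeta_k/h,\qquad\sum_k\omega_j(k)\,\zeta_k^{-3/2}\le C. \tag{C.2}
$$

Regard $Z(k)=(\ell+1)\mathbb P(S_\ell=k\mid S_m=X_1)$ as a random vector in $L^2(\omega_j)$, with norm $|\cdot|$. From (C.1), (C.2) and $\sum_kZ(k)=\ell+1$,

$$
E_F|Z|^2\le Cmh\le Cd/h,\qquad|Z|^2\le Cm .
$$

For a unit vector $u$, Jensen's inequality gives

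$$
E_F\langle u,Z\rangle^2\le\sum_k(\ell+1)\,\omega_j(k)^2u_k^2\,K_\ell F(k)\le C/h .
$$

We use the following consequence of Talagrand's inequality (Bousquet, 2002). Suppose $|Z|\le B$, and $E\langle u,Z\rangle^2\le\sigma^2$ for all unit vectors $u$. Then, with probability at least $1-e^{-x}$, the mean of $n$ independent copies of $Z$ lies within

$$
C\Big(\sqrt{E|Z|^2/n}+\sigma\sqrt{x/n}+Bx/n\Big)
$$

of $EZ$. Taking $x=2L$ gives

$$
|\hat q-K_\ell F|^2\le C\Big(\frac d{nh}+\frac1{Nh}+\frac m{N^2}\Big)\le\frac A{Nh}.
$$

Here we used $d\le L$, and $mh\le C\sqrt{md}\le CN$ for $m\le N^2$. There are at most $n^2$ values of $j$, so (T3) fails with probability at most $n^2e^{-2L}\le\alpha/100$. ∎

## D Proof of Theorem 5

### D.1 Extra trials and localization

For given $j$, write $\mathbb E_j=\mathbb E[\,\cdot\mid S_r=j]$ and $\mathcal E_i(v)=\mathbb E_j[K_iv(S_i)^2]$. Put $M=m+r+2$.

**Lemma 12.** *If $r\ge1$, then $\mathcal E_M(v)\le e^2\,\mathcal E_\ell(v)+e^{-2d}\,\mathbb E_jv(s)^2$.*

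**Proof.** By (2.2), it suffices to show $\rho_p(M)\le e^2\rho_p(\ell)+e^{-2d}$. For $q\le m/2$ and $i\in\{\ell,M\}$,

$$
-\log\frac{i-r-q}{i+2+q}=\int_{-r-q}^{2+q}\frac{dx}{i+x}.
$$

On the range of integration, $(\ell+x)/(M+x)\ge1-8r/m\ge1-1/(2d)$. So for $p\le m/2+1$,

$$
\rho_p(M)\le\rho_p(\ell)^{1-1/(2d)}.
$$

This is at most $e^2\rho_p(\ell)$ if $\rho_p(\ell)\ge e^{-4d}$, and at most $e^{-2d}$ otherwise. For larger $p$,

$$
-\log\rho_p(M)\ge\sum_{0\le q\le m/2}\frac{q+1}m\ge\frac m8\ge2d. \qquad\blacksquare
$$

From now on let $r\ge8/a$ and $j\in\mathcal J$. Define

$$
t_j=\frac{j+1}{r+2},\qquad\phi=b_{r+2,j+1},\qquad\chi=\frac{\phi}{\phi(t_j)} .
$$

The function $\chi$ is unimodal, with maximum $1$ at $t_j$, and $\phi(t_j)\asymp h$. Moreover $-\log\chi(s)$ is $r+2$ times the divergence between the Bernoulli laws with means $t_j$ and $s$. Hence

$$
\chi(s)\le e^{-2r(s-t_j)^2}\ \text{ on }[0,1],\qquad\chi(s)\ge e^{-Cr(s-t_j)^2}\ \text{ on }[a/4,1-a/4]. \tag{D.1}
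$$

**Lemma 13.** *Let $v$ have locally bounded variation on $(0,1)$, with $|v(s)|\le3/(s(1-s))$ and $\mathcal E_\ell(v)\le B/(Nh)$. Let $z\in(0,1)$ satisfy $|z-t_j|\le Bh$. Define*

$$
\Delta=\int_0^1\chi'v,\qquad u(s)=\chi(s)v(s)+\int_s^1\chi'v-\Delta\,1_{(0,z)}(s).
$$

*Then $u$ is bounded, $du=\chi\,dv+\Delta\,\delta_z$, and*

$$
\Delta^2\le \frac C{Nh},\qquad\|K_mu\|^2\le \frac CN,\qquad C=C(a,B).
$$

**Proof.** The first two claims are immediate, since $\chi$ vanishes to order at least five at both endpoints.

Beta moments give $\mathbb E_jv(s)^2\le C$. Also $Nh\le C\sqrt d\,e^d\le Ce^{2d}$. So Lemma 12 yields

$$
\mathcal E:=\mathcal E_M(v)\le C/(Nh).
$$

Put $V(s)=\phi(s)v(s)+\int_s^1\phi'v$ and $B_k(s)=\int_0^s\beta_{m,k}=\sum_{i>k}b_{m+1,i}(s)$. By Fubini's theorem, $K_mV(k)=\int(\phi B_k)'v$. Multiplying Bernstein polynomials gives

$$
\phi B_k=\sum_{y>k+j+1}\Pi(y)\,b_{M+1,y},\qquad\Pi(y)=\frac{\binom y{j+1}\binom{M+1-y}{r+1-j}}{\binom{M+1}{r+2}} .
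$$

Write $e_y=K_Mv(y)$. Since $b_{M+1,y}'=\beta_{M,y-1}-\beta_{M,y}$, summation by parts gives

$$
\begin{aligned}
K_mV(k)&=\Pi(k+j+2)\,e_{k+j+1}+\sum_{y>k+j+1}\big(\Pi(y+1)-\Pi(y)\big)e_y,\\
V(0+)&=\sum_y\big(\Pi(y+1)-\Pi(y)\big)e_y .
\end{aligned} \tag{D.2}
$$

Now define

$$
\pi(y)=\mathbb P(S_M=y\mid S_r=j)=\frac{\binom yj\binom{M-y}{r-j}}{\binom{M+1}{r+1}},\qquad\varepsilon_y=\frac{y+1}{M+2}-t_j .
$$

Then $\sum_y\pi(y)e_y^2=\mathcal E$, and $\pi(y)=\int\beta_{r,j}\,b_{m+2,y-j}\le C/(mh)$. Since $\varepsilon_y=\mathbb E[s-t_j\mid S_M=y]$, Jensen's inequality gives

$$
\sum_y\pi(y)\,\varepsilon_y^4\le\mathbb E_j(s-t_j)^4\le Ch^4.
$$

Let $\Gamma=(r+2)/\{(m+2)(j+1)(r+1-j)\}$, so that $\Gamma\le C/(mr)$. Direct computation gives

$$
\Pi(y+1)=\Gamma\pi(y)(y+1)(M-y-r+j),\qquad\Pi(y)=\Gamma\pi(y)(y-j)(M+1-y).
$$

Their difference is $-\Gamma(r+2)(M+2)\pi(y)\varepsilon_y$. Therefore

$$
\Pi(y+1)\le Cmh^2\pi(y),\qquad|\Pi(y+1)-\Pi(y)|\le C\pi(y)|\varepsilon_y| .
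$$

It follows that the first term of $K_mV$ in (D.2) has squared norm at most $Ch^3\mathcal E$. The Cauchy–Schwarz inequality gives $V(0+)^2\le Ch^2\mathcal E$.

Put $x_k=(k+1)/(m+2)-t_j$, so that $\varepsilon_{k+j+1}=x_k(m+2)/(M+2)$. Subtract $V(0+)1\{x_k<0\}$ from the second term of $K_mV(k)$. For either sign of $x_k$, what remains is a sum over indices with $|\varepsilon_y|\ge|x_k|/2$. By the Cauchy–Schwarz inequality, its square is at most

$$
C\mathcal E\sum_{|\varepsilon_y|\ge|x_k|/2}\pi(y)\,\varepsilon_y^2\le C\mathcal E\min\big(h^2,\ h^4/x_k^2\big).
$$

The average of this over $k$ is at most $Ch^3\mathcal E$. Finally,

$$
\big\|K_m1_{(0,z)}-1\{x_k<0\}\big\|^2\le\mathbb P\big(\{s<z\}\,\triangle\,\{x_{S_m}<0\}\big)\le|z-t_j|+Cm^{-1/2}\le Ch .
$$

Altogether, $\|K_m(V-V(0+)1_{(0,z)})\|^2\le Ch^3\mathcal E$. Dividing by $\phi(t_j)^2\asymp h^2$ proves both bounds. ∎

### D.2 Consequences of the tests

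Let $F,G\in\mathcal C$. We record four facts.

**(a)** If $r\le r_1$ for a constant $r_1$, then $m\le CL$. So (T1) gives $H(G,F)^2\le C/N$.

**(b)** If $r\ge8/a$ and $j\in\mathcal J$, then $\mathcal E_\ell(g-f)\le C/(Nh)$. For $m\le N^2$ this follows from (T3), since the endpoint atoms do not affect the coordinates where $\omega_j>0$. For $m>N^2$ it follows from $Nh\le C$ and $\mathbb E_j(g-f)^2\le C$.

**(c)** Suppose $g-f\ge\delta$, or $f-g\ge\delta$, throughout an interval in $[a',1-a']$ of length $x\ge C_0h$, where $C_0=C_0(a')$ is large. Then $\delta\le C/\sqrt{Nx}$. This is Lemma 11 with (T2). Indeed $y=x\sqrt m\ge4C_0\sqrt d$, so $\sqrt{Nx}\,e^{-cmx^2}\le e^{d/2}\sqrt y\,e^{-cy^2}\le C$.

**(d)** If a finite measure $G'$ has $H(G',F)^2\le C/N$, its mass is $1+O(N^{-1/2})$. Normalizing it at most doubles $H(G',F)$, preserves its shape and cutoff, and multiplies its jumps by $1+O(N^{-1/2})$.

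### D.3 Completion of the proof

By reflection assume $t\le\mu-a$. We may assume that $\eta$ is small. We may also assume that $N$ exceeds any given constant. Otherwise choose $C\ge2N$; then $J_{N/C,m}=1/t$, which bounds the width of the band.

Take $G_1,G_2\in\mathcal C\cap\mathcal U_\mu$. Since $F$ also belongs to this set, we may assume $g_1(t-)\ge f(t-)$ and $g_2(t+)\le f(t+)$. Put $w=g_1(t-)-g_2(t+)$, and assume $w>0$.

By (d), it suffices to find $G'\in\mathcal U_\mu^+$ with $H(G',F)^2\le C/N$ and a jump of at least $(1-2\eta)w$ at $t$. The constants $B_1$ and $r_1$ below are large and depend only on $a$, $f_{\min}$ and $\eta$.

*Case 1: $r\le r_1$.* Apply Theorem 2 to the box spanned by $K_mG_1$ and $K_mG_2$. The resulting $G^*$ has a jump of at least $w$. By (a),

$$
H(G^*,F)^2\le H(G_1,F)^2+H(G_2,F)^2\le C/N.
$$

*Case 2: $r>r_1$ and $w>B_1/\sqrt{Nh}$.* Choose $j\in\mathcal J$ with $0\le t-t_j\le1/r$. Apply Theorem 2 to the box spanned by $K_\ell G_1$ and $K_\ell G_2$. The resulting $G^*$ has mass at most $2$ and a jump of at least $w$.

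For $v=g^*-f$, we have $|v|\le3/(s(1-s))$. By (b),

$$
\mathcal E_\ell(v)\le\mathcal E_\ell(g_1-f)+\mathcal E_\ell(g_2-f)\le C/(Nh).
$$

Let $u$ be given by Lemma 13 with $z=t$, and put $G'=F+u$. On $(0,1)$,

$$
dg'=\chi\,dg^*+(1-\chi)\,df+\Delta\,\delta_t .
$$

The downward jump of $g'$ at $t$ is at least $\chi(t)w-|\Delta|$. By (D.1) and Lemma 13, this is at least $(1-C/r_1-C/B_1)w\ge(1-\eta)w$. Since $0\le\chi\le1$, it follows that $g'$ is nonincreasing on $(0,\mu)$ and nondecreasing on $(\mu,1)$.

On $[t+a/2,1)$, both $\chi/(s(1-s))$ and $|\chi'|/(s(1-s))$ are at most $Ce^{-cr}$. So $|u|\le f_{\min}$ there. Thus $g'\ge0$ near $\mu$, and hence everywhere. Lemma 13 and (2.1) give $H(G',F)^2\le C/N$.

*Case 3: $r>r_1$ and $w\le B_1/\sqrt{Nh}$.* Let $G'$ agree with $F$, except that

$$
g'=\max\{f,\ g_1(t-)-\eta w\}\ \text{ on }(0,t),\qquad g'=\min\{f,\ g_2(t+)+\eta w\}\ \text{ on }(t,\mu).
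$$

Then $G'\in\mathcal U_\mu^+$, its jump is at least $(1-2\eta)w$, and $|g'-f|\le w$.

To the left of $t$, the two densities differ on an interval of some length $x$ ending at $t$, and $g_1-f\ge\eta w$ there. Let $x'=\min(x,a/2)$, so that $x'\ge ax/2$. If $x'<C_0h$, the assumption on $w$ gives $w^2x\le C/N$. If $x'\ge C_0h$, fact (c) gives the same bound.

The right side is treated in the same way with $G_2$. Hence $\|g'-f\|_2^2\le C/N$, and (2.1) applies.

Taking the supremum over $G_1$ and $G_2$, and renaming $\eta$, proves the theorem. ∎

## E Proof of Proposition 7

Let $P=\lfloor n^{\min(\gamma,1)/4}\rfloor$, and split $(0,1)$ into $P$ equal cells with midpoints $z_i$. Let $f_n=3/2-z_i$ on the $i$th cell. If $z_i\in[1/4,3/4]$ and $\nu\le n$, then Lemma 11, applied to the two halves of the cell, gives

$$
J_{\nu,m}(F_n,z_i)\le C\big(\sqrt{P/\nu}+e^{-cm/P^2}\big)\le C\sqrt{P/\nu}. \tag{E.1}
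$$

Put $\delta=c_1\sqrt{P\log n/n}$. For each even $i$ with $z_i\in[1/4,3/4]$, form $G_i$ by raising cell $i$ by $\delta$ and lowering cell $i+1$ by $\delta$. For large $n$, we have $G_i\in\mathcal U_1$.

Let $\Lambda_i$ be the likelihood ratio of $G_i$ to $F_n$ for the latent sample. The perturbations have disjoint supports, so $E\Lambda_i\Lambda_{i'}=1$ for $i\ne i'$. Also $E\Lambda_i^2\le e^{4n\delta^2/P}=n^{4c_1^2}=o(P)$ for small $c_1$. So the average of the laws $P_{G_i}$ is within $o(1)$ of $P_{F_n}$ in total variation.

Under that average, with probability at least $1-\alpha$, an honest band contains $f_n(z_i)+\delta$ for some $i$. Under $P_{F_n}$, with probability at least $1-\alpha$, it contains every $f_n(z_i)$. So with $P_{F_n}$-probability at least $1-2\alpha-o(1)$, its width is at least $\delta$ at some $z_i\in[1/4,3/4]$. Comparing with (E.1) finishes the proof. ∎

## F Proof of Theorem 8

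We may assume that $N$ is large, since the uniform law has cutoff $1$. By fact (a) of Section D.2, we may also assume that $r$ exceeds a large constant $r_1$.

Let $G\in\mathcal C$ have cutoff $z=\tau_0+x$ with $x>0$, and let $f_0=\inf f$. By (d) and (2.1), it suffices to find a U-shaped finite measure $G'$ with

$$
\|K_m(G'-F)\|^2\le C/N,\qquad\tau(G')\ge z-\eta x .
$$

Take $0<\eta<1/2$, and let $C_0$ be the constant in (c) for $a'=\eta a/2$.

*Case 1: $\eta x/2\ge C_0h$.* Put $z'=z-\eta x$. On $(\tau_0-a/2,\tau_0)$, we have $g-f\ge g(\tau_0-)-f_0$. So (c) gives $g(\tau_0-)\le f_0+C/\sqrt N$.

The interval $(z',z'+\eta x/2)$ lies in $[a',1-a']$, and $f-g\ge f(z'+)-g(\tau_0-)$ there. A second use of (c) gives

$$
f(z'+)-f_0\le C/\sqrt{Nx}.
$$

Let $G'$ be $F$ with its density replaced by $f_0$ on $(\tau_0,z')$. Then $\tau(G')\ge z'$ and $\|g'-f\|_2^2\le C/N$.

*Case 2: $\eta x/2<C_0h$.* For large $r_1$, we have $z\le1-a/2$. Choose $j\in\mathcal J$ with $0\le\tau_0-t_j\le1/r$. By (b), Lemma 13 applies to $v=g-f$ and $z$. Let $u$ be the resulting function, and put $\theta=1/\chi(z)$. By (D.1), $\theta\le C$.

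For large $r_1$, unimodality and (D.1) give

$$
\theta\chi\ge1\ \text{ on }[\tau_0,z],\qquad\theta\chi\le1\ \text{ on }(0,\tau_0-a]\cup[z,1).
$$

Consider the signed measure $\tilde G=F+\theta u$. Away from $z$, its density satisfies

$$
d\tilde g=\theta\chi\,dg+(1-\theta\chi)\,df .
$$

Now $df\le0$ on $(0,\tau_0-a]$, $df=0$ on $(\tau_0-a,\tau_0)$, and $df\ge0$ on $[\tau_0,1)$. So both terms are nonpositive on $(0,z)$ and nonnegative on $(z,1)$. Since $u$ is bounded, $\tilde G$ belongs to $\mathcal U_z^+$ after a constant is added.

Lemma 10 now gives $G'\in\mathcal U_z^+$ with

$$
\|K_m(G'-F)\|^2\le\theta^2\|K_mu\|^2\le C/N,
$$

and $\tau(G')\ge z$.

Taking the supremum over $G$, and renaming $\eta$, proves the theorem. ∎
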